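\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}

\title{Stable combination tests keep their level under every\\
Gaussian correlation if and only if $\alpha\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which stable combination tests asymptotically control their size when $n$ two-sided Z-tests are combined and nothing is known about their correlations. If the stability index is at most $1/2$, the size at nominal level $s$ is at most $s\{1+o(1)\}$ as $n/s\to\infty$, uniformly over all correlation matrices and for any skewness parameter. This covers a fixed level, such as $5\%$, with a growing number of tests, and it requires no change to the critical value. The threshold $1/2$ is sharp: every test in the family with a larger index, including the Cauchy combination test, has an asymptotic worst-case size above $s$ at all sufficiently small fixed levels $s$.\\
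\textit{key words and phrases}: Additive combination test; Gaussian comparison inequality; L\'evy combination test; multiple hypothesis testing; stable distribution.
\end{abstract}

\section{Introduction}

Heavy-tailed combination tests transform p-values into heavy-tailed scores, add the scores, and compare the sum with a critical value computed under independence. Their attraction is that this critical value appears to remain usable when the p-values are correlated in an unknown way. The best known examples are the harmonic mean p-value \citep{wilson2019} and the Cauchy combination test (CCT) of \cite{liu2020}. \cite{ling2021} embedded the CCT in the family of stable combination tests (SCTs), which has a stability index $\alpha$ and a skewness parameter $\beta$. They established size control at a fixed level as the number $n$ of tests grows, under mixing and anti-clustering conditions. Their simulations suggested that a small $\alpha$ protects the size well beyond these conditions. This raises the question of which members of the family, if any, can be used with no knowledge of the correlations.

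Most of the later theory lets the level tend to zero. For fixed $n$, \cite{fang2021} and \cite{gui2023} treated pairwise normal statistics, and \cite{gui2025} and \cite{chakraborty2025} treated multivariate regular variation. In that regime, tail indices up to one give valid tests. \cite{yang2026} let $n$ grow as a small power of the critical value, with correlations bounded away from $\pm1$. A fixed level behaves differently: \cite{ota2026} showed that, for one-sided p-values, even a vanishing equicorrelation can drive the size of the CCT to $1/2$. Validity under completely arbitrary dependence is available at the price of a larger critical value \citep{vovk2020}. For the L\'evy combination test, which is the SCT with $(\alpha,\beta)=(1/2,1)$, \cite{wilson2021} found numerically that this price is a factor of about two in the level.

Few tests are known to keep a fixed level, without correction, for two-sided Z-tests with an arbitrary correlation matrix. The minimum p-value test does, by the inequality of \cite{sidak1967}. For the Simes test the question is open. \cite{zhang2026} settled several cases of it, and \cite{wei2026} bounded the size by $e$ times the level in general. To our knowledge, no result of this kind has been obtained for any SCT.

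This paper answers the question for the whole family. If $\alpha\le1/2$, independence is asymptotically the least favorable of all Gaussian correlation structures, whatever the value of $\beta$. No ordering, mixing, eigenvalue or sign condition is needed. If $\alpha>1/2$, this is false. Thus the boundary for validity at fixed levels is $1/2$, and not the value $1$ suggested by the vanishing-level theory. The main step is a comparison inequality. It says that, when $\alpha\le1/2$, mixing independent noise into the Z-scores cannot appreciably lower the tail probabilities of the sum of their positive scores.

The rest of the paper proceeds as follows. Section \ref{sec:main} presents the size theorem and its consequences. Section \ref{sec:sharp} shows that the threshold is sharp, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

We use the following notation. The standard normal density and survival function are $\phi$ and $\bPhi$, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The letter $C$ denotes constants that may change from line to line. We write $r=1/\alpha$. The variable $W_0$ follows the standardized stable law $\bm S(\alpha,\beta)$ in the S1 parametrization of \cite{nolan2020}, $F$ is its distribution function, and $t_s=F^{-1}(1-s)$. For $\alpha<1$, let $\nu(dy)=\alpha y^{-\alpha-1}dy$ on $(0,\infty)$. Let $S_\lambda$ be the sum of the points of a Poisson process with intensity $\lambda\nu$, and let $S_\lambda^\eta$ be the sum of those points that exceed $\eta$. Then $Ee^{-xS_\lambda}=\exp\{-\lambda\Gamma(1-\alpha)x^\alpha\}$, $S_\lambda\overset{d}{=}\lambda^rS_1$, and
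\begin{equation}\label{eq:decomp}
W_0\overset{d}{=}S_{c_+}-\tilde S_{c_-},\qquad c_\pm=(1\pm\beta)\Gamma(\alpha)\sin(\pi\alpha/2)/\pi ,
\end{equation}
where a tilde marks a copy that is independent of everything else. Moreover $y^\alpha\Pr(\pm W_0>y)\to c_\pm$ as $y\to\infty$. Finally, $G(\lambda)=\Pr(S_\lambda>1)$, so that $\Pr(S_\lambda>y)=G(\lambda y^{-\alpha})$.

\section{Stable Combination Test under Arbitrary Correlation}\label{sec:main}

Let $\bm X=(X_1,\ldots,X_n)^T$ be the individual test statistics, with two-sided p-values $p_i=2\bPhi(|X_i|)$.

\begin{assumption}\label{as:gauss}
$\bm X\sim N_n(\bm\mu,\bm\Sigma)$, where $\bm\Sigma=(\rho_{ij})$ is any correlation matrix, possibly singular.
\end{assumption}

\begin{assumption}\label{as:weights}
The weights satisfy $\sum_{i=1}^nw_i=1$ and $\min_iw_i\ge c_0/n$ for a constant $c_0>0$.
\end{assumption}

The global null hypothesis is $\bm H_0:\bm\mu=\bm0$. With $W_i=F^{-1}(1-p_i)$, the SCT statistic of \cite{ling2021} can be written as
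\[
T_n=\sum_{i=1}^n\theta_i^{1/\alpha}W_i,\qquad \theta_i=\frac{w_i^\alpha}{\sum_{j=1}^nw_j^\alpha},
\]
and $\bm H_0$ is rejected at level $s$ if $T_n>t_s$. The family consists of $0<\alpha<2$ and $-1<\beta\le1$, with $\beta=0$ when $\alpha=1$. If $\bm\Sigma$ is the identity, the size is exactly $s$. Assumption \ref{as:weights} is the lower bound on the weights that Ling and Rho use in their power analysis.

\subsection{Size}

\begin{theorem}\label{thm:size}
Let $0<\alpha\le1/2$, $-1<\beta\le1$ and $0<s_0<\Pr(W_0>0)$. There is a function $\Delta$, depending only on $\alpha,\beta,c_0$ and $s_0$, such that $\Delta(x)\to0$ as $x\downarrow0$ and the following holds. Under Assumptions \ref{as:gauss} and \ref{as:weights} and $\bm H_0$,
\[
\Pr(T_n>t_s)\le s\{1+\Delta(s/n)\}
\]
for every $n\ge1$, every $\bm\Sigma$ and every $0<s\le s_0$. In particular, for each fixed $s<\Pr(W_0>0)$,
\[
\lim_{n\to\infty}\ \sup_{\bm\Sigma}\ \Pr(T_n>t_s)=s .
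\]
\end{theorem}

The proof is given in Appendix \ref{app:size}.

\begin{remark}
The error is relative to $s$ and depends only on $s/n$. The theorem therefore covers a fixed level with $n\to\infty$, a vanishing level with $n$ fixed, and every regime in between, with no restriction on the relative rates.
\end{remark}

\begin{remark}
The condition $s<\Pr(W_0>0)$ says that the critical value is positive. It allows every $s<1$ when $\beta=1$, and every $s<1/2$ when $\beta\ge0$. Negative critical values cannot be allowed: if all $X_i$ are equal and $w_i=1/n$, then $T_n=n^{1-r}W_1\to0$.
\end{remark}

Without restrictions on $\bm\Sigma$, the statistic need not have a stable limit. The proof therefore uses a comparison in place of a limit theorem. It has three parts.

First, the positive part of $T_n$ is close to a sum of exponentials of Gaussian variables, and we mix a small amount of independent noise into these variables. Gaussian interpolation \citep{slepian1962,kahane1986} controls the effect on convex or concave functions of such a sum, but a tail indicator is neither. We integrate by parts once more, along a vector field built from the correlation matrix. Lemma \ref{lem:field} shows that the resulting divergence has the right sign when $\alpha\le1/2$, for every correlation matrix. This is the main new ingredient.

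Second, given the original Z-scores, the perturbed sum is approximately $S_\Lambda$, with a random $\Lambda$ whose mean is at most its value under independence. Since $G$ is concave for $\alpha\le1/2$, Jensen's inequality applies. The use of independent displacements to obtain a mixed Poisson process follows \cite{liggett1978} and \cite{biskup2016}. \cite{wei2026} also conditions on the part of $\bm X$ that remains after an independent noise component is removed, but assumes that such a component is present. The concavity of $G$ was proved for $\alpha=1/2$, and observed numerically for $\alpha<1/2$, by \cite{wilson2021} in a comparison with the Bonferroni test.

Third, the negative part of $T_n$ comes from Z-scores near zero. After removing coordinates that do not affect the positive part, we show that it dominates an independent stable variable of the matching scale.

When $\beta=1$, Theorem \ref{thm:size} also gives strong control of the familywise error rate for the multilevel procedure of \cite{wilson2021}.

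\begin{corollary}\label{cor:fwer}
In the setting of Theorem \ref{thm:size}, let $\beta=1$ and let $\bm\mu$ be arbitrary. For every $R\subset\{1,\ldots,n\}$, reject the hypothesis that $\mu_i=0$ for all $i\in R$ if $\sum_{i\in R}\theta_i^rW_i>t_s$. The probability of at least one false rejection is at most $s\{1+\Delta(s/n)\}$.
\end{corollary}

\begin{proof}
All scores are nonnegative. A false rejection thus implies that the statistic $T_n$ computed from $\bm X-\bm\mu$ exceeds $t_s$.
\end{proof}

\subsection{Power}

Taking $\alpha\le1/2$ retains consistency against the sparse alternatives that the minimum p-value detects. This, too, needs no condition on $\bm\Sigma$.

\begin{proposition}\label{prop:power}
Let $0<\alpha<1$, $-1<\beta\le1$, and let Assumptions \ref{as:gauss} and \ref{as:weights} hold. If $n\min_ip_i\to0$ in probability, then $\Pr(T_n>t_s)\to1$ for each fixed $s$.
\end{proposition}

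\begin{proof}
A nonzero mean makes $|X_i|$ stochastically larger, so $\Pr(W_i<-y)\le Cy^{-\alpha}$ for all $y>0$. By Lemma \ref{lem:first}, the sum of the negative terms of $T_n$ is $O_p(1)$. Since $\theta_i\ge c_0^\alpha/n$ and $F^{-1}(1-p)\sim(c_+/p)^r$ as $p\downarrow0$, the largest term tends to infinity in probability.
\end{proof}

\section{Failure above One Half}\label{sec:sharp}

For equal weights, define the asymptotic worst-case size under $\bm H_0$ by
\[
s^*(s)=\liminf_{n\to\infty}\ \sup_{\bm\Sigma}\ \Pr(T_n>t_s).
\]

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{as:gauss} hold and let $w_i=1/n$.
\begin{enumerate}
\item[(i)] If $1/2<\alpha<1$ and $-1<\beta\le1$, then $\{s^*(s)-s\}/s^2\to\infty$ as $s\downarrow0$.
\item[(ii)] If $\alpha=1$ and $\beta=0$, then $s^*(s)\ge2\bPhi(1)\approx0.317$ for every $s\in(0,1)$.
\item[(iii)] If $1<\alpha<2$ and $-1<\beta\le1$, then $s^*(s)\ge\Pr(W_0>0)>0$ for every $s\in(0,1)$.
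\end{enumerate}
Consequently, an SCT satisfies $s^*(s)=s$ for all sufficiently small $s$ if and only if $\alpha\le1/2$.
\end{theorem}

The proof is given in Appendix \ref{app:sharp}. Parts (i) and (ii) use an exchangeable correlation of order $1/\log n$, the critical scale for Gaussian maxima found by \cite{mittal1975}. Part (ii) is a two-sided counterpart of the phenomenon described by \cite{ota2026}.

\begin{remark}
On the basis of simulations with $n=40$, \cite{ling2021} recommend the CCT or $(\alpha,\beta)\approx(0.9,1)$ when the strength of dependence is unknown. By Theorem \ref{thm:sharp}, neither choice has the guarantee of Theorem \ref{thm:size}, although part (i) does not say that the excess at $\alpha=0.9$ is large at the $5\%$ level. Among the tests with $\beta=1$, the L\'evy combination test has the lightest tail for which the guarantee holds.
\end{remark}

\section{Conclusion}\label{sec:concl}

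For two-sided Z-tests, the critical value of an SCT is asymptotically valid under every correlation matrix precisely when $\alpha\le1/2$. In that range the dependence assumptions of \cite{ling2021} are not needed for size control, and the skewness parameter may be chosen on grounds of power alone. The result is asymptotic. We have not computed $\Delta$, and our proof can only give decay on the scale of $\log(n/s)$. Whether $\Delta$ can be taken to be zero when $\beta=1$, as in \v Sid\'ak's inequality, is not settled here. Neither is the exact value of $s^*(s)$ for $\alpha>1/2$.

\begin{appendices}
\numberwithin{equation}{section}

\section{Technical Lemmas}

Throughout this section $0<\alpha<1$. Lemmas \ref{lem:first}--\ref{lem:concave} collect standard facts. Lemma \ref{lem:field} is the key to the positive part of $T_n$, and Lemma \ref{lem:boole} is used for the negative part.

\begin{lemma}\label{lem:first}
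Let $V_i\ge0$ be arbitrarily dependent, with $\sum_i\Pr(V_i>y)\le\lambda y^{-\alpha}$ for all $y>0$. For every $\eta>0$,
\[
E\sum_i\min(V_i,\eta)\le\frac{\lambda\eta^{1-\alpha}}{1-\alpha},\qquad
\Pr\Big(\sum_iV_i>\eta\Big)\le\frac{\lambda\eta^{-\alpha}}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Integrate the hypothesis over $(0,\eta)$ to get the first bound. The second follows from Markov's inequality, since $\sum_iV_i>\eta$ implies $\sum_i\min(V_i,\eta)\ge\eta$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $V_i\ge0$ be finitely many independent variables with laws $\mathcal L_i$, and let $\eta>0$ and $\lambda\ge0$. The total variation distance between the laws of $\sum_iV_i\ind\{V_i>\eta\}$ and $S^\eta_\lambda$ is at most
\[
\sum_i\Pr(V_i>\eta)^2+\Big|\sum_i\mathcal L_i-\lambda\nu\Big|\big((\eta,\infty)\big).
\]
\end{lemma}

\begin{proof}
By the inequality of \cite{lecam1960}, the first term bounds the distance to the compound Poisson law whose intensity is $\sum_i\mathcal L_i$ restricted to $(\eta,\infty)$. Two finite Poisson processes can be coupled so that they differ with probability at most the variation norm of the difference of their intensities.
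\end{proof}

\begin{lemma}\label{lem:concave}
If $\alpha\le1/2$, then $G$ is increasing, concave and $1$-Lipschitz, with $G(0)=0$.
\end{lemma}

\begin{proof}
For $0<a\le1$, let $Z_a$ have Laplace transform $\exp(-x^a)$, so that $Z_1=1$. Comparing Laplace transforms gives $Z_\alpha\overset d=Z_{1/2}^{1/(2\alpha)}\tilde Z_{2\alpha}$. Hence $Z_\alpha^{-\alpha}\overset d=Z_{1/2}^{-1/2}\tilde Z_{2\alpha}^{-\alpha}$. The variable $Z_{1/2}^{-1/2}$ is half-normal, so this product has a nonincreasing density. Now $G$ is the distribution function of $S_1^{-\alpha}$, a constant multiple of $Z_\alpha^{-\alpha}$, and is therefore concave. Finally, $G(\lambda)\sim\lambda$ as $\lambda\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:field}
Let $(\rho_{ij})$ be a finite symmetric matrix with unit diagonal and entries in $[-1,1]$, and put $a_{ij}=\max(\rho_{ij},0)$. For positive variables $U_i$, define
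\[
D_i=\sum_k\rho_{ik}U_k\frac{\partial}{\partial U_k},\qquad M_i=\sum_ka_{ik}U_k,
\]
\[
v_i=\sum_{j\ne i:\ a_{ij}>1/2}\frac{a_{ij}U_iU_j}{M_i}
+\sum_{j\ne i:\ a_{ij}\le1/2}\frac{2a_{ij}U_iU_j}{M_i+M_j}.
\]
Then
\[
0\le v_i\le2U_i,\qquad \sum_iv_iM_i=\sum_{i\ne j}a_{ij}U_iU_j,\qquad
\sum_iD_iv_i\ge\frac12\sum_iv_i .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{j\ne i}a_{ij}U_j\le M_i$. The second follows by pairing the terms $(i,j)$ and $(j,i)$. For the third, we use
\[
D_i(U_iU_j)=(1+a_{ij})U_iU_j\ \text{ if }a_{ij}>0,\qquad D_iM_j\le\sum_ka_{ik}a_{jk}U_k,
\]
to bound the contribution of each pair to $\sum_i(D_iv_i-v_i/2)$. For $x,z\in[0,1]$, let
\[
P(x,z)=x(x+1/2-z)\ind\{x>1/2\}.
\]
This function is nonnegative and nondecreasing in $x$.

An ordered pair $(i,k)$ with $k\neq i$ and $a_{ik}>1/2$ contributes
\begin{equation}\label{eq:high}
\begin{split}
\Big(D_i-\frac12\Big)\frac{a_{ik}U_iU_k}{M_i}
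&\ge\frac{a_{ik}U_iU_k}{M_i}\Big(a_{ik}+\frac12-\frac{\sum_ja_{ij}^2U_j}{M_i}\Big)\\
&=\sum_ja_{ij}U_iU_jU_k\,\frac{P(a_{ik},a_{ij})}{M_i^2}.
\end{split}
\end{equation}
Every term of the last sum is nonnegative. An unordered pair $\{i,j\}$ with $0<a_{ij}\le1/2$ appears in both $v_i$ and $v_j$, and contributes
\begin{equation}\label{eq:low}
(D_i+D_j-1)\frac{2a_{ij}U_iU_j}{M_i+M_j}
\ge\sum_ka_{ij}U_iU_jU_k\,\frac{2(a_{ik}+a_{jk})(1+2a_{ij}-a_{ik}-a_{jk})}{(M_i+M_j)^2}.
\end{equation}
The terms with $k\in\{i,j\}$ are nonnegative. We offset any other term $k$ of (\ref{eq:low}) by two terms of (\ref{eq:high}): term $j$ for the pair $(i,k)$, and term $i$ for the pair $(j,k)$. No term of (\ref{eq:high}) is used twice. With $x=a_{ik}$, $y=a_{jk}$ and $z=a_{ij}$, it remains to show that
\begin{equation}\label{eq:triple}
\frac{2(x+y)(x+y-1-2z)}{(M_i+M_j)^2}\le\frac{P(x,z)}{M_i^2}+\frac{P(y,z)}{M_j^2}.
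\end{equation}

We may assume that $x\ge y$ and $x+y>1+2z$, so that $x>1/2$. If $y\le1/2$, the numerator on the left is at most
\[
(x+1/2)(2x-1-4z)\le(x+1/2)x-xz=P(x,z),
\]
which gives (\ref{eq:triple}). If $y>1/2$, it is at most
\[
2(1+y)(y-2z)=4P(y,z)-2y^2-4z\le4P(y,z)\le4P(x,z).
\]
Then (\ref{eq:triple}) follows from $4(M_i+M_j)^{-2}\le M_i^{-2}+M_j^{-2}$.
\end{proof}

\begin{lemma}\label{lem:boole}
Let $f(x)=\sum_j(h_j/|x+x_j|)^r$ be a sum of at most $M$ terms, with $h_j>0$, $x_j\in\mathbb R$ and $\sum_jh_j^r\le h^r$. Let $y,K>0$ and $\ell\ge2Mhy^{-\alpha}$. If $\zeta$ is standard normal, then
\[
\Pr\{f(K\zeta)>y\}\ge2y^{-\alpha}h^{1-r}\sum_jh_j^r\,\phi_K(|x_j|+\ell).
\]
\end{lemma}

\begin{proof}
We use Boole's identity \citep{boole1857,loomis1946}: if $\pi_j>0$ and $\sum_j\pi_j=1$, the set $\{x:|\sum_j\pi_j/(x+x_j)|>c\}$ has Lebesgue measure $2/c$ for every $c>0$. For a nonempty set $J$ of indices, let $f_J$ be the corresponding partial sum and let $m_J=\sum_{j\in J}h_j^r$. Jensen's inequality gives
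\[
f_J(x)\ge m_J\Big|\sum_{j\in J}\frac{h_j^r/m_J}{x+x_j}\Big|^r .
\]
Thus $\{f_J>y\}$ has measure at least $2m_J^\alpha y^{-\alpha}\ge2y^{-\alpha}h^{1-r}m_J$.

Set each partial sum equal to $+\infty$ at its poles. It is convex between consecutive poles and monotone beyond the extreme ones. Hence every connected component of its superlevel set contains one of its poles. Let $E$ be a component of $\{f>y\}$, and let $J$ index the poles in $E$. It follows that $\{f_J>y\}\subset E$, so $E$ has length at least $2y^{-\alpha}h^{1-r}m_J$.

Every point of $\{f>y\}$ is within $hy^{-\alpha}$ of a pole, so $E$ has length at most $\ell$. Therefore $\inf_E\phi_K\ge\phi_K(|x_j|+\ell)$ for each $j\in J$. Summing over the components proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

In this section $0<\alpha\le1/2$, so $r\ge2$. No constant depends on the correlation matrix.

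\subsection{The positive part}

\begin{proposition}\label{prop:upper}
Fix $C_0\ge1$. Consider a sequence of problems, with its index suppressed. Each consists of integers $d\le n$, a number $z\in(0,C_0]$, a centered Gaussian vector $(X_1,\ldots,X_d)$ with unit variances, and numbers $\lambda_i=\kappa_iz/n$ with $\kappa_i\in[1/C_0,C_0]$. Let $\lambda=\sum_i\lambda_i$ and $p_i=2\bPhi(|X_i|)$. If $z/n\to0$, then
\[
\Pr\Big\{\sum_{i=1}^d(\lambda_i/p_i)^r>1\Big\}\le G(\lambda)+o(z).
\]
\end{proposition}

\begin{proof}
Define $u$ by $2\bPhi(u)=z/n$. Then $u\to\infty$ and $\phi(u)/u\sim z/(2n)$. Note that $\lambda\le C_0z$. Fix $\delta\in(0,1/8)$.

\emph{Step 1: reduction to exponentials.}
Let $\bm Y=(X_1,\ldots,X_d,-X_1,\ldots,-X_d)$, put $\kappa_{d+i}=\kappa_i$, and define
\[
U_j=\kappa_j^r\exp\{ru(Y_j-u)\},\qquad H=\sum_{j=1}^{2d}U_j .
\]
The density of $\alpha\log U_j$ at $x$ is at most $\kappa_je^{-x}\phi(u)/u$. Hence
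\begin{equation}\label{eq:tailU}
\sum_j\Pr(U_j>y)\le Czy^{-\alpha},\qquad y>0 .
\end{equation}
The same bound holds for the variables $V_i=(\lambda_i/p_i)^r$.

Fix $L>0$, and recall that $\bPhi(u+x/u)/\bPhi(u)\to e^{-x}$ uniformly for $|x|\le L$. The probability that some $|X_i|$ exceeds $u+L/u$ is eventually at most $2ze^{-L}$. The terms with $|X_i|<u-L/u$ eventually satisfy $V_i\le(2C_0e^{-L})^r$. By Lemma \ref{lem:first}, their sum exceeds $\delta$ with probability at most $Cze^{-(r-1)L}/\delta$. All other terms satisfy $V_i\le\{1+o(1)\}\max(U_i,U_{d+i})$ uniformly. As $L$ is arbitrary,
\begin{equation}\label{eq:step1}
\Pr\Big(\sum_iV_i>1\Big)\le\Pr(H>1-2\delta)+o(z).
\end{equation}

\emph{Step 2: adding independent noise.}
Let $\bm Y(\tau)=\sqrt{1-\tau}\,\bm Y+\sqrt\tau\,\bm\xi$, where $\bm\xi$ has $2d$ independent standard normal entries and is independent of $\bm Y$. Define $U_j(\tau)$ and $H(\tau)$ from $\bm Y(\tau)$ as above. The marginal laws do not change, so (\ref{eq:tailU}) still holds. Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,1-3\delta]$ and $g=1$ on $[1-2\delta,\infty)$. We claim that
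\begin{equation}\label{eq:mono}
\frac{d}{d\tau}Eg\{H(\tau)\}\ge-Cz,\qquad 0<\tau\le1/2,
\end{equation}
where $C$ may depend on $g$.

Fix $\tau$ and drop it from the notation. Within this step, $(\rho_{jk})$ denotes the correlation matrix of $\bm Y(\tau)$. Its off-diagonal entries have derivative $-\rho_{jk}/(1-\tau)$ in $\tau$. The Gaussian interpolation formula gives
\[
\frac{d}{d\tau}Eg(H)=-\frac{r^2u^2}{2(1-\tau)}E\{Qg''(H)\},\qquad Q=\sum_{j\ne k}\rho_{jk}U_jU_k .
\]
So it suffices to show that $E\{Qg''(H)\}\le Cz/u^2$.

Take $D_j$, $M_j$ and $v_j$ from Lemma \ref{lem:field}. Put $b_{jk}=\max(-\rho_{jk},0)$ and $N_j=\sum_kb_{jk}U_k$. Then $D_jH=M_j-N_j$, and the identity in the lemma gives
\[
\sum_jv_jD_jH=Q+\sum_j(U_j-v_j)N_j .
\]
As a function of $\bm Y$, the product $f_j=v_jg'(H)$ is smooth and bounded and has a bounded gradient. Gaussian integration by parts gives $E(Y_jf_j)=ru\,E(D_jf_j)$. Summing over $j$, we obtain
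\begin{equation}\label{eq:ibp}
E\{Qg''(H)\}=E\Big\{g'(H)\sum_j\Big(\frac{Y_j}{ru}v_j-D_jv_j\Big)\Big\}
-E\Big\{g''(H)\sum_j(U_j-v_j)N_j\Big\}.
\end{equation}

Both $g'(H)$ and $g''(H)$ vanish unless $1/2<H\le1$. On that event all $U_j\le1$, and hence
\[
\frac{Y_j}{ru}\le\alpha+\frac{\alpha\log C_0}{u^2}\le\frac12+\frac C{u^2}.
\]
By Lemma \ref{lem:field}, the first sum in (\ref{eq:ibp}) is then at most $Cu^{-2}\sum_jv_j\le2Cu^{-2}$. Since $g'\ge0$, and $\Pr(H>1/2)\le Cz$ by Lemma \ref{lem:first}, the first expectation on the right is at most $Cz/u^2$.

Since $|U_j-v_j|\le U_j$, the second expectation is at most
\begin{equation}\label{eq:neg}
C\sum_{j,k}b_{jk}\,e_{jk},\qquad e_{jk}=E\{\min(e^{2x_j},1)\min(e^{2x_k},1)\},\quad x_j=u(Y_j-u),
\end{equation}
in absolute value. Here we used $r\ge2$. Write $b=b_{jk}$, and suppose first that $0<b\le1/3$. Because $(Y_j+Y_k)^2/4\ge u^2+x_j+x_k$, the joint density of $(x_j,x_k)$ is at most
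\[
Cu^{-2}\exp\{-(u^2+x_j+x_k)/(1-b)\}.
\]
As $1\le1/(1-b)\le3/2$, integration gives $e_{jk}\le Cu^{-2}e^{-u^2}e^{-bu^2}$. If $b>1/3$, then
\[
e_{jk}\le Ee^{3(x_j+x_k)/2}=\exp\{9(1-b)u^2/4-3u^2\}\le e^{-3u^2/2}.
\]
In both cases $b_{jk}e_{jk}\le Cu^{-4}e^{-u^2}\le Cu^{-2}(z/n)^2$. There are at most $4n^2$ pairs, so (\ref{eq:neg}) is at most $Cz^2/u^2\le Cz/u^2$. This proves (\ref{eq:mono}).

From now on take $\tau=1/u$. Integrating (\ref{eq:mono}) gives
\begin{equation}\label{eq:step2}
\Pr(H>1-2\delta)\le\Pr\{H(\tau)>1-3\delta\}+o(z).
\end{equation}

\emph{Step 3: the conditional law after adding noise.}
Let $\sigma=u\sqrt\tau=\sqrt u$, which tends to infinity. Given $\bm Y$, the variables $\alpha\log U_j(\tau)$ are independent with laws $N(m_j,\sigma^2)$, where
\[
m_j=\log\kappa_j+u(\sqrt{1-\tau}\,Y_j-u).
\]
Apply $y^2/2\ge yy_0-y_0^2/2$ with $y_0=u\sqrt{1-\tau}$ to the density of $Y_j$. This shows that the density of $m_j$ at $m$ is at most $\kappa_j\phi(u)e^{-m-\sigma^2/2}/(u\sqrt{1-\tau})$. So for every function $f\ge0$,
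\begin{equation}\label{eq:intensity}
E\sum_jf(m_j)\le\{1+o(1)\}\lambda\int f(m)e^{-m-\sigma^2/2}dm,
\end{equation}
where the $o(1)$ does not depend on $f$. We will also use the identity
\begin{equation}\label{eq:tilt}
\phi_\sigma(x-m)e^{-m-\sigma^2/2}=e^{-x}\phi_\sigma(m-x+\sigma^2).
\end{equation}
Let $\Lambda=\sum_j\phi_\sigma(m_j)$. By (\ref{eq:intensity}) and (\ref{eq:tilt}), $E\Lambda\le\{1+o(1)\}\lambda$.

Fix $\eta\in(0,1)$ and put $L=-\alpha\log\eta$. Given $\bm Y$, apply Lemma \ref{lem:poisson} to the $U_j(\tau)$, with $\Lambda$ in place of $\lambda$. The map $y\mapsto\alpha\log y$ sends $\nu$ to $e^{-x}dx$. By (\ref{eq:intensity}) and (\ref{eq:tilt}), the second error term in that lemma has mean at most
\[
Cz\int_{-L}^\infty e^{-x}\int|\phi_\sigma(m-x)-\phi_\sigma(m)|\,dm\,dx
\le\frac{Cz}\sigma\int_{-L}^\infty|x|e^{-x}dx=o(z).
\]
Using $\bPhi(x)\le e^{-x^2/2}$ for $x\ge0$, the first error term has mean at most
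\[
Cze^{L-\sigma^2/2}\int\bPhi(-m/\sigma)^2e^{-m}dm
\le Cze^{L-\sigma^2/2}\big(1+\sqrt\pi\,\sigma e^{\sigma^2/4}\big)=o(z).
\]
By Lemma \ref{lem:first}, the terms $U_j(\tau)\le\eta$ add up to more than $\delta$ with probability at most $Cz\eta^{1-\alpha}/\delta$. Since $S^\eta_\Lambda\le S_\Lambda$, we conclude that
\[
\Pr\{H(\tau)>1-3\delta\}\le EG\{\Lambda(1-4\delta)^{-\alpha}\}+Cz\eta^{1-\alpha}/\delta+o(z).
\]
By Lemma \ref{lem:concave} and Jensen's inequality, the first term on the right is at most
\[
G(\lambda)+C_0z\{(1-4\delta)^{-\alpha}-1\}+o(z).
\]
Combine this with (\ref{eq:step1}) and (\ref{eq:step2}), and let $\eta\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\subsection{Including the negative part}

\begin{proposition}\label{prop:both}
Fix $C_0\ge1$, $a>0$, $b\ge0$ and $t>0$. For each $n$, let $(X_i)$ be a centered Gaussian vector of length at most $n$ with unit variances and correlations $\rho_{ij}$. Let $n\theta_i\in[1/C_0,C_0]$ and $\sum_i\theta_i\le1$. Put
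\[
A=\sum_i\Big(\frac{a\theta_i}{p_i}\Big)^r,\qquad B=\sum_i\Big(\frac{b\theta_i}{2\phi(0)|X_i|}\Big)^r .
\]
Then $\limsup_{n\to\infty}\Pr(A-B>t)\le\Pr(S_a-\tilde S_b>t)$.
\end{proposition}

\begin{proof}
The case $b=0$ follows from Proposition \ref{prop:upper}, so let $b>0$. Define $u$ by $2\bPhi(u)=1/n$. We use three facts.
\begin{enumerate}
\item[(F1)] With probability tending to one, any $n$ centered normal variables with standard deviations at most $c$ are all bounded in absolute value by $c(u+1)$. This is the union bound.
\item[(F2)] Changing all $|X_i|$ by amounts that are uniformly $o_p(1/u)$ changes $A$ by $o_p(1)$. Indeed, $A=O_p(1)$ by Lemma \ref{lem:first}, and $\log\bPhi$ has derivative $O(u)$ on $[0,u+2]$.
\item[(F3)] Deleting indices can only decrease $B$. Since the claimed bound is continuous in $t$, we may delete any indices whose total contribution to $A$ is small in probability.
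\end{enumerate}

\emph{Step 1: deleting coordinates with many correlated neighbors.}
Let $\epsilon=u^{-1/8}$. Suppose that some remaining index $i$ has at least $n/u^4$ remaining indices $j$ with $|\rho_{ij}|\ge\epsilon$. Call $i$ a center and delete all these $j$. Repeat for as long as possible. There are at most $u^4$ centers, so with probability tending to one they all satisfy $|X_i|\le\sqrt u$.

If $j$ was deleted with center $i$, then $X_j-\rho_{ij}X_i$ has standard deviation at most $\sqrt{1-\epsilon^2}$. By (F1), with probability tending to one, every deleted $j$ satisfies
\[
|X_j|\le\sqrt u+\sqrt{1-\epsilon^2}\,(u+1)\le u-1 .
\]
Since $n\bPhi(u-1)\to\infty$, the deleted terms of $A$ are then uniformly $o(1)$. Their sum is $o_p(1)$ by Lemma \ref{lem:first}. We may therefore assume that
\begin{equation}\label{eq:sparse}
\#\{(i,j):|\rho_{ij}|\ge\epsilon\}\le n^2/u^4 .
\end{equation}

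\emph{Step 2: grouping nearly identical coordinates.}
Use the pseudometric $\min_\pm\|X_i\pm X_j\|_2=(2-2|\rho_{ij}|)^{1/2}$. Join two indices if their distance is at most $u^{-3}$, and call the connected components clusters. For a set $J$ of indices, write $\theta_J=(\sum_{j\in J}\theta_j^r)^\alpha$. Fix an integer $M$.

In a cluster with more than $M$ members, every member has at least $M$ members within distance $Mu^{-3}$. In the union of these large clusters, choose a maximal set of indices with mutual distances greater than $2Mu^{-3}$. Assign each index of the union to a nearest chosen one. This partitions the union into groups $J$ with $|J|\ge M$ and radius at most $2Mu^{-3}$.

By (F1) and (F2), these groups contribute $\sum_J(a\theta_J/p_J)^r+o_p(1)$ to $A$, where $p_J$ is the p-value of the chosen index. Also,
\[
\sum_J\theta_J\le\frac{C_0}n\sum_J|J|^\alpha\le C_0M^{\alpha-1}.
\]
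By Lemma \ref{lem:first}, this contribution tends to zero in probability as $n\to\infty$ and then $M\to\infty$. By (F3), we may assume that every cluster has at most $M$ members, with $M$ fixed.

From now on $J$ runs over the clusters. After changing signs, which affects neither $A$ nor $B$, we have $\|X_i-X_j\|_2\le2Mu^{-3}$ within each cluster. Since $\sum_J\theta_J\le\sum_i\theta_i\le1$, we may pass to a subsequence along which $\sum_J\theta_J\to\theta\in[0,1]$. As above, $A=\sum_J(a\theta_J/p_J)^r+o_p(1)$, where $p_J$ belongs to one member of $J$. Proposition \ref{prop:upper}, with $z=1$ and a larger $C_0$, gives
\begin{equation}\label{eq:Abound}
\limsup_{n\to\infty}\Pr(A>y)\le\Pr(S_{a\theta}>y),\qquad y>0 .
\end{equation}

\emph{Step 3: separating $B$ from $A$.}
Fix $K>1$ and write
\[
\bm X=\sqrt{1-K^2/n^2}\,\bm X'+(K/n)\bm X'',
\]
where $\bm X'$ and $\bm X''$ are independent copies of $\bm X$. Let $A'$ be $A$ computed from $\bm X'$. By (F1) and (F2), $A=A'+o_p(1)$. Put $x_j=(n^2-K^2)^{1/2}X'_j$ and $h_j=bn\theta_j/\{2\phi(0)\}$, so that
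\[
B=\sum_j\big(h_j/|x_j+KX_j''|\big)^r .
\]

On $[-K^2,K^2]$, the density of $x_j$ is $\{1+o(1)\}\phi(0)/n$. The joint density of $(x_i,x_j)$ is everywhere at most
\begin{equation}\label{eq:pairs}
\begin{cases}
\{1+o(1)\}\phi(0)^2/n^2&\text{if }|\rho_{ij}|<\epsilon,\\
Cu^3/n^2&\text{if $i$ and $j$ lie in different clusters.}
\end{cases}
\end{equation}
Let $\mathcal Z=\{j:|x_j|\le K^2\}$. Then $|\mathcal Z|=O_p(1)$. By (\ref{eq:sparse}) and (\ref{eq:pairs}), with probability $1-O(1/u)$, any two members of $\mathcal Z$ from different clusters have $|\rho_{ij}|<\epsilon$.

Condition on $\bm X'$, and pick one member of $\mathcal Z$ from each cluster that meets $\mathcal Z$. The correlation matrix $R$ of the corresponding coordinates of $\bm X''$ satisfies $\|R-I\|=o_p(1)$. Multiply these coordinates by $R^{-1/2}$, or use fresh normal variables if $R$ is singular. This gives variables $\zeta_J$ that are independent standard normal given $\bm X'$, with
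\[
\max_J\max_{j\in J\cap\mathcal Z}|X_j''-\zeta_J|=o_p(1).
\]
The numbers $|x_j+K\zeta_J|$, $j\in J\cap\mathcal Z$, are bounded away from zero in probability. Hence
\begin{equation}\label{eq:Blower}
B\ge\sum_JV_J-o_p(1),\qquad V_J=\sum_{j\in J\cap\mathcal Z}\big(h_j/|x_j+K\zeta_J|\big)^r,
\end{equation}
and the $V_J$ are independent given $\bm X'$.

\emph{Step 4: a stable lower bound.}
Fix $\eta>0$. Let $h_J=(\sum_{j\in J}h_j^r)^\alpha=bn\theta_J/\{2\phi(0)\}$. These numbers are bounded, so there is a constant $\ell\ge2M\eta^{-\alpha}\max_Jh_J$ that depends on neither $n$ nor $K$. For $j\in J$, put $\omega_j=h_j^rh_J^{1-r}$, so that $\sum_{j\in J}\omega_j=h_J$. Define
\[
\psi_K(x)=\phi_K(|x|+\ell)\ind\{|x|\le K^2\},\qquad q_J=2\sum_{j\in J}\omega_j\psi_K(x_j).
\]
Lemma \ref{lem:boole} gives $\Pr(V_J>y\mid\bm X')\ge q_Jy^{-\alpha}$ for all $y\ge\eta$. Thus, given $\bm X'$, $V_J$ stochastically dominates a variable whose law is $q_J\nu$ on $(\eta,\infty)$ and whose remaining mass is at zero.

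We have $\max_Jq_J\le C/K$, with $C$ independent of $K$. As $n\to\infty$,
\[
E\sum_Jq_J\to b\theta\int\psi_K(x)\,dx,
\]
and the integral tends to one as $K\to\infty$. It follows that $\limsup_nE\sum_Jq_J^2\le C/K$. By (\ref{eq:sparse}) and (\ref{eq:pairs}),
\[
E\sum_{J\ne J'}q_Jq_{J'}\le\Big(E\sum_Jq_J\Big)^2+o(1).
\]
Hence $\limsup_n\mathrm{Var}(\sum_Jq_J)\le C/K$, and
\[
\lim_{K\to\infty}\limsup_{n\to\infty}E(\mathcal E)=0,\qquad
\mathcal E=\eta^{-2\alpha}\sum_Jq_J^2+\eta^{-\alpha}\Big|\sum_Jq_J-b\theta\Big| .
\]

Let $0<t'<t$. Since $A'$ is a function of $\bm X'$, Lemma \ref{lem:poisson}, applied conditionally to the dominated variables, yields
\[
\Pr\Big(A'-\sum_JV_J>t'\Big)\le\Pr\big(A'>t'+\tilde S^\eta_{b\theta}\big)+E(\mathcal E).
\]
Let $n\to\infty$ and then $K\to\infty$. By (\ref{eq:Blower}), (\ref{eq:Abound}) and Fatou's lemma,
\[
\limsup_{n\to\infty}\Pr(A-B>t)\le\Pr\big(S_{a\theta}-\tilde S^\eta_{b\theta}>t'\big).
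\]
As $\eta\downarrow0$, the limit of the right side is at most $\Pr\{\theta^r(S_a-\tilde S_b)\ge t'\}$. Because $\theta\le1$ and $t'>0$, this is at most $\Pr(S_a-\tilde S_b\ge t')$. Letting $t'\uparrow t$ completes the proof.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
For $s\le s_0$, the critical value $t=t_s$ is bounded away from zero, and $st^\alpha$ is bounded away from zero and infinity. Also $\Pr(|W_0|>y)\le Cy^{-\alpha}$ for all $y>0$. By Lemma \ref{lem:first}, $\Pr(T_n>t)/s$ is bounded. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\limsup\ \Pr(T_n>t)/s\le1
\end{equation}
along any sequence of dimensions, levels, weights and correlation matrices with $s/n\to0$. We may assume that $t\to t_*\in(0,\infty]$. If $t_*<\infty$, then $n\to\infty$.

Fix $\eta\in(0,1/4)$ and $L>1$. By Assumption \ref{as:weights} and H\"older's inequality, $c_0^\alpha n^{1-\alpha}\le\sum_jw_j^\alpha\le n^{1-\alpha}$. Hence $(nw_i)^\alpha\le n\theta_i\le(nw_i/c_0)^\alpha$. On the set $I=\{i:nw_i\le L\}$, the numbers $n\theta_i$ are bounded away from zero and infinity, while $\sum_{i\notin I}\theta_i\le c_0^{-\alpha}L^{\alpha-1}$. By Lemma \ref{lem:first},
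\[
\Pr\Big(\sum_{i\notin I}\theta_i^r|W_i|>\eta t\Big)\le CL^{\alpha-1}\eta^{-\alpha}s .
\]

Let $a=(1+\eta)c_+$ and $b=(1-\eta)c_-$. The tail behavior of $W_0$ gives a constant $C_\eta$ such that
\[
F^{-1}(1-p)\le(a/p)^r-\{b/(1-p)\}^r+C_\eta,\qquad0<p<1 .
\]
Moreover, $1-p_i\le2\phi(0)|X_i|$ and $\sum_{i\in I}\theta_i^r=O(n^{1-r})=o(t)$. Let $A$ and $B$ be as in Proposition \ref{prop:both}, with sums over $I$. Then eventually
\[
\Pr(T_n>t)\le\Pr\{A-B>(1-2\eta)t\}+CL^{\alpha-1}\eta^{-\alpha}s .
\]

If $t_*=\infty$, drop $B$ and apply Proposition \ref{prop:upper} with $z=t^{-\alpha}$ and $\lambda_i=a\theta_i(1-2\eta)^{-\alpha}z$. Since $G(\lambda)\le\lambda$ and $s\sim c_+t^{-\alpha}$, the first term on the right is at most $\{(1+\eta)(1-2\eta)^{-\alpha}+o(1)\}s$.

If $t_*<\infty$, Proposition \ref{prop:both} bounds the upper limit of that term by $\Pr\{S_a-\tilde S_b>(1-3\eta)t_*\}$. By (\ref{eq:decomp}), this tends to $\Pr(W_0>t_*)=\lim s$ as $\eta\downarrow0$.

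In both cases, letting $L\to\infty$ and then $\eta\downarrow0$ gives (\ref{eq:goal}). The last statement of the theorem follows because the size equals $s$ when $\bm\Sigma$ is the identity.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
For part (iii), take all $X_i$ equal. Then $T_n=n^{1-1/\alpha}W_1$, so $\Pr(T_n>t_s)\to\Pr(W_0>0)$.

For parts (i) and (ii), fix $c>0$, define $u$ by $2\bPhi(u)=1/n$, and put $\rho=c^2/u^2$. Let $X_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, where $Z,\xi_1,\ldots,\xi_n$ are independent standard normal. Given $Z=z$, the p-values are independent with density
\[
f_n(p)=\frac1{\sqrt{1-\rho}}\exp\Big\{-\frac{\rho(x^2+z^2)}{2(1-\rho)}\Big\}
\cosh\Big(\frac{\sqrt\rho\,zx}{1-\rho}\Big),\qquad x=\bPhi^{-1}(p/2).
\]
This density is at most $(1-\rho)^{-1/2}e^{z^2/2}$. If $x/u\to y$, it tends to $e^{-c^2y^2/2}\cosh(czy)$.

\emph{Part (i).} Let $\Lambda=e^{-c^2/2}\cosh(cZ)$. By dominated convergence, for each $y>0$,
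\[
n\Pr(n^{-r}W_1>y\mid Z)\to c_+\Lambda y^{-\alpha},\qquad
n\Pr(n^{-r}W_1<-y\mid Z)\to c_-y^{-\alpha}.
\]
Given $Z$, the summands that are bounded away from zero thus converge to a Poisson process. The small summands are negligible by Lemma \ref{lem:first} and the bound on $f_n$. So the conditional limit law of $T_n$ is that of $S_{c_+\Lambda}-\tilde S_{c_-}$, and
\[
s^*(s)\ge E\,\Psi(c_+\Lambda,c_-,t_s),\qquad\Psi(a,b,t)=\Pr(S_a-\tilde S_b>t).
\]

For $\alpha<1$ and $t>0$, integrating the convergent series for stable densities \citep[Section XVII.6]{feller1971} gives
\[
\Psi(a,b,t)=\frac1\pi\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(k\alpha)\Gamma(1-\alpha)^k}{k!}\,
\mathrm{Im}\big\{(ae^{\mathrm i\pi\alpha}+b)^k\big\}\,t^{-k\alpha}.
\]
The remainder after two terms is at most $C(a+b)^3t^{-3\alpha}$ in absolute value. This follows from the series when $(a+b)t^{-\alpha}\le1$, and from $0\le\Psi\le1$ otherwise. In the first two terms, the only part that is not linear in $a$ is $k_\alpha a^2t^{-2\alpha}$, where
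\[
k_\alpha=-\frac{\Gamma(2\alpha)\Gamma(1-\alpha)^2\sin(2\pi\alpha)}{2\pi}.
\]
This constant is positive for $1/2<\alpha<1$. Now $E\Lambda=1$, $E\Lambda^2=\cosh(c^2)$ and $E\Lambda^3<\infty$. Also $s=\Psi(c_+,c_-,t_s)\sim c_+t_s^{-\alpha}$ as $s\downarrow0$. Therefore
\[
\liminf_{s\downarrow0}\frac{s^*(s)-s}{s^2}\ge k_\alpha\{\cosh(c^2)-1\}.
\]
Since $c$ is arbitrary, part (i) follows.

\emph{Part (ii).} Here $T_n=n^{-1}\sum_iW_i$ with $W_i=\cot(\pi p_i)$. Condition on $Z=z$. As $f_n$ is bounded, the probability that some $|W_i|$ exceeds $nu$ is $O(1/u)$. The variance of $n^{-1}\sum_iW_i\ind\{|W_i|\le nu\}$ is $O(u)$. Since $u^2\sim2\log n$,
\[
T_n=\int_{|\cot(\pi p)|\le nu}\cot(\pi p)f_n(p)\,dp+o_p(\log n).
\]
On $p<1/2$ substitute $p=n^{-v}$, for which $x/u\to\sqrt v$. On $p>1/2$ substitute $1-p=n^{-v}$, for which $x/u\to0$. Dominated convergence shows that $T_n/\log n$ converges in probability to
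\[
h_c(z)=\frac1\pi\int_0^1\big\{e^{-c^2v/2}\cosh(cz\sqrt v)-1\big\}dv .
\]
Hence $s^*(s)\ge\Pr\{h_c(Z)>0\}$ for every $c>0$. As $c\downarrow0$, $h_c(z)/c^2\to(z^2-1)/(4\pi)$. Fatou's lemma gives $s^*(s)\ge\Pr(|Z|>1)$.

The final statement of the theorem follows from parts (i)--(iii) and Theorem \ref{thm:size}.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Biskup and Louidor(2016)]{biskup2016}
Biskup, M. and O. Louidor (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Communications in Mathematical Physics} 345, 271--304.

\bibitem[Boole(1857)]{boole1857}
Boole, G. (1857). On the comparison of transcendents, with certain applications to the theory of definite integrals. \emph{Philosophical Transactions of the Royal Society of London} 147, 745--803.

\bibitem[Chakraborty et~al.(2025)]{chakraborty2025}
Chakraborty, P., F. R. Guo, K. Shedden, and S. Stoev (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

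\bibitem[Fang et~al.(2021)]{fang2021}
Fang, Y., G. C. Tseng, and C. Chang (2021). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. arXiv:2103.12967.

\bibitem[Feller(1971)]{feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Volume II (2nd ed.). Wiley.

\bibitem[Gui et~al.(2023)]{gui2023}
Gui, L., Y. Jiang, and J. Wang (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Gui et~al.(2025)]{gui2025}
Gui, L., T. Mao, J. Wang, and R. Wang (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

\bibitem[Kahane(1986)]{kahane1986}
Kahane, J.-P. (1986). Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens. \emph{Israel Journal of Mathematics} 55, 109--110.

\bibitem[Le~Cam(1960)]{lecam1960}
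Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics} 10, 1181--1197.

\bibitem[Liggett(1978)]{liggett1978}
Liggett, T. M. (1978). Random invariant measures for Markov chains, and independent particle systems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 45, 297--313.

\bibitem[Ling and Rho(2021)]{ling2021}
Ling, X. and Y. Rho (2021). Stable combination tests. arXiv:2108.07876.

\bibitem[Liu and Xie(2020)]{liu2020}
Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{Journal of the American Statistical Association} 115, 393--402.

\bibitem[Loomis(1946)]{loomis1946}
Loomis, L. H. (1946). A note on the Hilbert transform. \emph{Bulletin of the American Mathematical Society} 52, 1082--1086.

\bibitem[Mittal and Ylvisaker(1975)]{mittal1975}
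Mittal, Y. and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Processes and their Applications} 3, 1--18.

\bibitem[Nolan(2020)]{nolan2020}
Nolan, J. P. (2020). \emph{Univariate Stable Distributions: Models for Heavy Tailed Data}. Springer.

\bibitem[Ota(2026)]{ota2026}
Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

\bibitem[\v{S}id\'ak(1967)]{sidak1967}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association} 62, 626--633.

\bibitem[Vovk and Wang(2020)]{vovk2020}
Vovk, V. and R. Wang (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

\bibitem[Wei(2026)]{wei2026}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

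\bibitem[Wilson(2019)]{wilson2019}
Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{Proceedings of the National Academy of Sciences} 116, 1195--1200.

\bibitem[Wilson(2021)]{wilson2021}
Wilson, D. J. (2021). The L\'evy combination test. arXiv:2105.01501.

\bibitem[Yang and Xue(2026)]{yang2026}
Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

\bibitem[Zhang(2026)]{zhang2026}
Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\end{thebibliography}
\end{document}
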